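\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\epsfloor}[1]{\left\lfloor #1\right\rfloor_{\varepsilon}}

\title{A Short Proof of the Approximation Guarantee\\ for Selective Response in GenAI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative AI (GenAI) platform that declines some queries sends users to human forums, where they create data that it can later learn from. Taitler and Ben-Porat modeled this practice, which they call \emph{selective response}. Their main algorithmic theorem says that, over $T$ rounds, a dynamic program on an $\varepsilon$-grid comes within $\varepsilon L_rT^2$ of the best revenue attainable with a given finite set of response levels. It assumes that revenue is non-decreasing and $L_r$-Lipschitz, and that accuracy is increasing and $(4/\beta)$-Lipschitz, where $\beta$ is the users' sensitivity. We give a short proof for the same algorithm under the same assumptions, and it improves the error to $\varepsilon L_rT$. The proof does not track errors from round to round. Since every user is either served or generates data, one comparison of the final amounts of data bounds the entire error. The same counting gives short proofs of their extensions to continuous strategies and to a welfare constraint.
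\end{abstract}

\section{Introduction}

``You cannot have your cake and eat it'' is a fair description of how a GenAI system relates to a Q\&A forum. A user whom the system answers brings revenue, but writes nothing on the forum. A user who turns to the forum brings no revenue, but leaves data that improves the system's later answers. No user does both.

Taitler and Ben-Porat~\cite{TB25} turned this tension into a sequential model in which GenAI chooses, in each round, what fraction of its queries to answer. To maximize revenue, they designed the Approximately optimal Selective Response (ASR) algorithm, a dynamic program that rounds the amount of data down to a multiple of $\varepsilon$. The difficulty lies in the analysis, because a rounding error made in one round affects every later round. Their proof follows these errors through the horizon, using two monotonicity statements and six further lemmas, one of which is a backward induction over the table of the dynamic program.

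We show that the errors need not be followed. If rounding makes GenAI appear to serve fewer users, the missing users reappear as data. However, the rounded data never overtakes the true data. Hence, the total mass of missing users is at most the total amount that was rounded away.

\paragraph{Our contribution}
This observation yields a self-contained proof of the approximation theorem of~\cite{TB25} (Theorem~4.4 there, announced as Theorem~1.2), with an error bound smaller by a factor of $T$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Under the monotonicity and Lipschitz assumptions of~\cite{TB25}, for every finite set $A$ of response levels and every small $\varepsilon>0$, ASR runs in time $O(T^2|A|/\varepsilon)$ and loses less than $\varepsilon L_rT$ revenue relative to the best strategy in $A^T$.
\end{theorem}

We keep two ingredients of the original proof and prove both again: the dynamics are monotone, and the rounded data stays below the true data. In~\cite{TB25}, the second fact shows that ASR never overestimates revenue. Our new step is to read the same fact at the end of the horizon, where it also bounds how much ASR underestimates revenue. This single line replaces the non-expansion lemma, the propagation of errors, the backward induction, and the summation of the propagated errors.

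Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:further}, which that proof does not use, recovers the compounding theorem of~\cite{TB25}, their examples of the benefits of selective response, and their continuous and welfare-constrained guarantees.

\subsection{Related Work}

The closest work is~\cite{TB25}, to which the model, the algorithm, and the statements we revisit are due. We know of no other proof of their theorem. The interaction between GenAI and forums is also studied in a model of strategic retraining~\cite{Braess} and in a model where GenAI submits questions to the forum~\cite{FZB26}.

Discretizing the state of a dynamic program is classical; see, e.g., Bertsekas~\cite{Ber75}. So is the principle behind our counting step, that monotonicity and conservation together give stability. Crandall and Tartar~\cite{CT80} showed that an integral-preserving operator preserves order if and only if it is nonexpansive in $L^1$, and our step is an elementary instance of their idea. In a similar spirit, Agrawal and Jia~\cite{AJ19} bound the effect of the initial inventory on total sales independently of the horizon. For the welfare constraint, we use the familiar device of storing a rounded running total in the state, as in approximation schemes for constrained shortest paths~\cite{Has92}. None of our proofs invokes a result from these papers.

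\section{Model}\label{sec:model}

We recall the setting of~\cite{TB25}. There are $T$ rounds and two platforms, GenAI and Forum. An instance is a tuple $\langle a,\gamma,r,\beta,w^s\rangle$.

\paragraph{GenAI.}
A strategy is a vector $\x\in[0,1]^T$, where $x_t$ is the fraction of its queries that GenAI answers in round $t$. With an amount $\D$ of data, its accuracy is $a(\D)$, where $a:[0,T]\to[0,1]$ is strictly increasing.

\paragraph{Forum and Users.}
Forum offers a fixed utility $w^s\in[0,1]$, and users choose a platform by a softmax rule with sensitivity $\beta>0$. Write $\sigma(u)=1/(1+e^{-u})$. With data $\D$ and response level $y$, the proportion of users that GenAI serves is
\[
Q(\D,y)=y\,\sigma\bigl(\beta(y\,a(\D)-w^s)\bigr).
\]

\paragraph{Data Accumulation.}
All other users post on Forum, so the data grows to $f(\D,y)=\D+1-Q(\D,y)$. A strategy $\x$ therefore induces the \emph{true run}
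\[
\D_1=0,\qquad p_t=Q(\D_t,x_t),\qquad \D_{t+1}=f(\D_t,x_t)=\D_t+1-p_t .
\]
We write $\D_t(\x)$ and $p_t(\x)$ when several strategies are in play.

\paragraph{Revenue and Welfare.}
The function $r:[0,1]\to\mathbb{R}_{\ge0}$ is non-decreasing and $L_r$-Lipschitz for some $L_r>0$, and $\gamma\in(0,1]$ is a discount factor. Revenue and user welfare are\footnote{The model section of~\cite{TB25} discounts by $\gamma^t$, while its algorithm uses $\gamma^{t-1}$. Switching to $\gamma^t$ multiplies all revenues by $\gamma\le1$, so our guarantees hold under both conventions. Welfare, which appears only in Section~\ref{sec:further}, is defined as in the revised version of~\cite{TB25}.}
\[
U(\x)=\sum_{t=1}^T\gamma^{t-1}r(p_t),\qquad
W(\x)=\sum_{t=1}^T w_t,\quad\text{where } w_t=p_t\,a(\D_t)+(1-p_t)\,w^s .
\]

\paragraph{Assumptions and Useful Notations}
The standing assumption of~\cite{TB25} is also ours.

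\begin{assumption}\label{ass}
The function $a$ has a Lipschitz constant $L_a$ with $\beta L_a\le 4$.
\end{assumption}

Let $\epsfloor{z}=\varepsilon\lfloor z/\varepsilon\rfloor$, so that $z-\varepsilon<\epsfloor{z}\le z$. In running times, arithmetic operations, rounding, and evaluations of $a$, $r$ and $\sigma$ have unit cost.

\section{Revenue Maximization}\label{sec:main}

This section describes the algorithm of~\cite{TB25} and proves its guarantee.

\paragraph{Overview of the ASR algorithm}
Let $A\subset[0,1]$ be finite and nonempty. The states are the pairs $(t,d)$ in which $1\le t\le T+1$ and $d$ is a multiple of $\varepsilon$ in $[0,t-1]$. Starting from $V(T+1,\cdot)=0$, ASR computes
\begin{equation}\label{eq:dp}
V(t,d)=\max_{y\in A}\Bigl\{r(Q(d,y))+\gamma\,V\bigl(t+1,\epsfloor{f(d,y)}\bigr)\Bigr\},
\end{equation}
and outputs the actions obtained by following maximizers from the state $(1,0)$. In other words, give each strategy $\x$ the \emph{rounded run}
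\[
d_1=0,\qquad \hat p_t=Q(d_t,x_t),\qquad d_{t+1}=\epsfloor{f(d_t,x_t)}=\epsfloor{d_t+1-\hat p_t}
\]
and the rounded revenue $\hat U(\x)=\sum_{t=1}^T\gamma^{t-1}r(\hat p_t)$. Equation~\eqref{eq:dp} is the Bellman recursion for $\hat U$, so ASR returns a maximizer of $\hat U$ over $A^T$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every finite nonempty $A\subset[0,1]$ and every $\varepsilon>0$, the output $\x$ of ASR satisfies
\[
U(\x)>\max_{\x'\in A^T}U(\x')-\varepsilon L_rT .
\]
The running time is $O\bigl(T|A|(1+T/\varepsilon)\bigr)$, which is $O(T^2|A|/\varepsilon)$ for $\varepsilon\le T$.
\end{theorem}

\begin{proof}[\textnormal{\textbf{Proof of Theorem~\ref{thm:main}}}]
Since $0<\sigma'\le1/4$, for $\D\le\D'$ and $y\in[0,1]$ we have
\begin{equation}\label{eq:mono}
0\le Q(\D',y)-Q(\D,y)\le\tfrac{\beta}{4}\bigl(a(\D')-a(\D)\bigr)\le\D'-\D .
\end{equation}
Thus, both $Q$ and $f$ are non-decreasing in the data.

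Compare the true and rounded runs of an arbitrary strategy. They start together, and $d_t\le\D_t$ implies $d_{t+1}\le f(d_t,x_t)\le f(\D_t,x_t)=\D_{t+1}$. Hence $d_t\le\D_t$ and $\hat p_t\le p_t$ throughout. Each rounding discards less than $\varepsilon$, so
\begin{equation}\label{eq:count}
T-\sum_{t=1}^T\hat p_t-\varepsilon T\;<\;d_{T+1}\;\le\;\D_{T+1}\;=\;T-\sum_{t=1}^T p_t .
\end{equation}
That is, the nonnegative numbers $p_t-\hat p_t$ sum to less than $\varepsilon T$. As $r$ is non-decreasing and $L_r$-Lipschitz, and $\gamma\le1$, every strategy satisfies $0\le U-\hat U<\varepsilon L_rT$. The output $\x$ maximizes $\hat U$, so for every $\x'\in A^T$,
\begin{equation}\label{eq:chain}
U(\x)\ge\hat U(\x)\ge\hat U(\x')>U(\x')-\varepsilon L_rT .
\end{equation}
Finally, each round has at most $1+T/\varepsilon$ states, and each state costs $O(|A|)$ operations.
\end{proof}

Since $T\le T^2$, this proves Theorem~4.4 of~\cite{TB25}. The running time stated there omits the term $T|A|$, which matters only when $\varepsilon>T$. In that range every strategy meets the original guarantee, because any two revenues differ by at most $L_rT$.

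\section{Further Results on Selective Response}\label{sec:further}

We now apply the same reasoning to the results that accompany the approximation theorem in~\cite{TB25}. Their proofs are in Appendix~\ref{app}.

\subsection{The Compounding Effect and Its Benefits}

A \emph{$\tau$-selective modification} $\x^\tau$ of $\x$ has a strictly smaller entry in round $\tau$ and agrees with $\x$ elsewhere. Part~1 below is Theorem~4.1 of~\cite{TB25}, and we prove it by a condensed form of their argument. Part~2 adds the counting step: the users gained later never make up for the users turned away.

\begin{theorem}\label{thm:compound}
Under Assumption~\ref{ass}, let $\x^\tau$ be a $\tau$-selective modification of $\x$, and let $\Delta=p_\tau(\x)-p_\tau(\x^\tau)$. Then:
\begin{enumerate}
\item For $\tau<t\le T$, we have $\D_t(\x^\tau)>\D_t(\x)$ and $p_t(\x^\tau)\ge p_t(\x)$, with equality exactly when $x_t=0$.
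\item $\sum_{t>\tau}\bigl(p_t(\x^\tau)-p_t(\x)\bigr)<\Delta$ and $|U(\x^\tau)-U(\x)|\le\gamma^{\tau-1}L_r\Delta$.
\end{enumerate}
\end{theorem}

Withholding answers can nevertheless pay off. The following is Observation~3.1 of~\cite{TB25}, for which two rounds suffice and no numerical computation is needed.

\begin{observation}\label{obs}
Let $\bar\x=(1,\dots,1)$. The pair $\bigl(U(\x)-U(\bar\x),\,W(\x)-W(\bar\x)\bigr)$ takes each of the sign patterns $(+,+)$, $(+,-)$ and $(-,+)$ for some strategy $\x$ in some instance satisfying Assumption~\ref{ass}.
\end{observation}

\subsection{Continuous Strategies}

For $\delta\in(0,1]$, let $A_\delta$ consist of $1$ and the multiples of $\delta$ in $[0,1]$.

\begin{theorem}\label{thm:cont}
Under Assumption~\ref{ass}, for $\delta\in(0,1]$ and $\varepsilon>0$, the output $\x$ of ASR on $A_\delta$ satisfies
\[
U(\x)>\max_{\x'\in[0,1]^T}U(\x')-\frac{\beta+1}{4}\,L_r\delta\sum_{t=1}^T\gamma^{t-1}-\varepsilon L_rT .
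\]
For $\varepsilon\le T$, the running time is $O(T^2/(\varepsilon\delta))$.
\end{theorem}

This implies Theorem~4.6 of~\cite{TB25}, which requires $\delta\le1/\beta$ and has error $\frac{7\beta+1}{4(1-\gamma)^2}L_r\delta+\varepsilon L_rT^2$. Our bound also remains finite at $\gamma=1$.

\subsection{Welfare-Constrained Revenue Maximization}

Suppose that GenAI must keep welfare at or above a given threshold $W_0$.

\begin{theorem}\label{thm:welfare}
Under Assumption~\ref{ass}, let $A\subset[0,1]$ be finite and let $\varepsilon\in(0,1]$. Suppose that some strategy in $A^T$ has welfare at least $W_0$, and let $\x^\star$ maximize revenue among such strategies. In time $O(T^2|A|/\varepsilon^2)$, one can compute $\x\in A^T$ such that
\begin{enumerate}
\item $U(\x)>U(\x^\star)-\varepsilon L_rT$,
\item $W(\x)>W_0-2\varepsilon T^2(L_a+1)$.
\end{enumerate}
\end{theorem}

Theorem~4.7 of~\cite{TB25} obtains the same welfare bound through a reduction to a reward-shaping problem. It is restricted to $\gamma=1$, has revenue error $\varepsilon T^2\max\{1,L_r\}$, and has an extra logarithmic factor in its running time.

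\section{Discussion and Future Work}

The guarantee of ASR rests on two features of the dynamics. More data today means at least as many users today and at least as much data tomorrow, and served users and new data add up to one in each round. The softmax rule and Assumption~\ref{ass} enter the proof of Theorem~\ref{thm:main} only through~\eqref{eq:mono}. The theorem therefore holds for any choice rule $Q$ with values in $[0,1]$ that is non-decreasing and $1$-Lipschitz in the data.

Several questions remain. First, without Assumption~\ref{ass} the map $f$ need not be monotone, and our argument gives no guarantee. Second, we have not shown that the error $\varepsilon L_rT$ is tight. Third, the welfare slack in Theorem~\ref{thm:welfare} is still quadratic in $T$, because welfare depends on accuracy directly and not only through the proportion of served users. We have also not revisited the price-of-always-responding bounds or the results on welfare thresholds and regulation in~\cite{TB25}.

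\appendix
\section{Proofs Omitted from Section~\ref{sec:further}}\label{app}

\begin{proof}[\textnormal{\textbf{Proof of Theorem~\ref{thm:compound}}}]
The function $Q(\D,y)$ is strictly increasing in $y$. It is strictly increasing in $\D$ if $y>0$, and it vanishes if $y=0$. Since $\sigma'(u)<1/4$ for $u\ne0$, the middle inequality in~\eqref{eq:mono} is strict for $\D<\D'$, so $f$ is strictly increasing in the data.

The two strategies enter round $\tau$ with the same data, so $\D_{\tau+1}(\x^\tau)-\D_{\tau+1}(\x)=\Delta>0$. From then on they apply the same strictly increasing maps $f(\cdot,x_t)$. Hence $\D_t(\x^\tau)>\D_t(\x)$ for $\tau<t\le T+1$, and applying $Q(\cdot,x_t)$ gives Part~1. At the end of the horizon,
\[
0<\D_{T+1}(\x^\tau)-\D_{T+1}(\x)=\Delta-\sum_{t>\tau}\bigl(p_t(\x^\tau)-p_t(\x)\bigr).
\]
Let $c=\gamma^{\tau-1}L_r\Delta$. Round $\tau$ contributes a number in $[-c,0]$ to $U(\x^\tau)-U(\x)$. By Part~1 and the last display, the later rounds together contribute a number in $[0,c]$. This proves Part~2.
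\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Observation~\ref{obs}}}]
Take $T=2$, $\gamma=1$, $\beta=1/2$ and $a(\D)=(2+\D)/4$. For the first two patterns, let $\x=(0,1)$ and $r(p)=\max\{0,p-p_2(\bar\x)\}$, noting that the proportions do not depend on $r$. By~\eqref{eq:mono} and Theorem~\ref{thm:compound}, we have $p_1(\bar\x)\le p_2(\bar\x)<p_2(\x)$, so $U(\x)>0=U(\bar\x)$.

If $w^s=1/2$, then $W=1+p_2\D_2/4$, which is larger under $\x$ by Theorem~\ref{thm:compound}. If $w^s=0$, then $p_t(\bar\x)\ge1/2$ and $a\ge1/2$ give $W(\bar\x)\ge1/2$, whereas
\[
W(\x)=\tfrac34\,\sigma\bigl(\tfrac38\bigr)\le\tfrac34\bigl(\tfrac12+\tfrac3{32}\bigr)<\tfrac12 .
\]
For the last pattern, take $w^s=1$, $r(p)=p$ and $\x=(0,0)$. Then $U(\x)=0<U(\bar\x)$ and $W(\x)=2>W(\bar\x)$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem~\ref{thm:cont}}}]
With $u=\beta(y\,a(\D)-w^s)\le\beta$, we have
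\[
0\le\frac{\partial Q}{\partial y}=\sigma(u)+y\beta\,a(\D)\,\sigma'(u)\le\Bigl(\frac12+\frac\beta4\Bigr)+\frac\beta4=\frac{\beta+1}{2}.
\]
Take a maximizer of the continuous function $U$ on $[0,1]^T$, and move its entries, one at a time, to nearest points of $A_\delta$. The move in round $t$ changes that entry by at most $\delta/2$, and so changes $p_t$ by at most $(\beta+1)\delta/4$. If the strategies before and after the move differ, one is a $t$-selective modification of the other. By Part~2 of Theorem~\ref{thm:compound}, the move costs at most $\gamma^{t-1}L_r(\beta+1)\delta/4$. Sum over $t$ and apply Theorem~\ref{thm:main}, using $|A_\delta|\le2+1/\delta$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem~\ref{thm:welfare}}}]
If $T=1$, try every action. Let $T\ge2$, and consider the true and rounded runs of any strategy. Since $\hat p_t\le p_t$, the gap $\D_t-d_t$ grows by at most $\varepsilon$ per round. Put $\hat w_t=\hat p_t\,a(d_t)+(1-\hat p_t)w^s\in[0,1]$. Then
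\[
|w_t-\hat w_t|=\bigl|(p_t-\hat p_t)(a(\D_t)-w^s)+\hat p_t\,(a(\D_t)-a(d_t))\bigr|\le(p_t-\hat p_t)+L_a(t-1)\varepsilon .
\]
By~\eqref{eq:count}, these errors sum to less than $E=\varepsilon T+L_a\varepsilon T^2/2$. Round each $\hat w_t$ down to a multiple of $\varepsilon T$, and let $\hat W$ be the sum of the results. Every strategy then satisfies
\begin{equation}\label{eq:welfare}
W-E-\varepsilon T^2<\hat W<W+E .
\end{equation}

Let $\x$ maximize $\hat U$ over $A^T$ subject to $\hat W\ge W_0-E-\varepsilon T^2$. By~\eqref{eq:welfare}, $\x^\star$ meets this constraint, so~\eqref{eq:chain} holds with $\x'=\x^\star$ and gives Part~1. Part~2 follows from~\eqref{eq:welfare} and $2T\le T^2$:
\[
W(\x)>W_0-2E-\varepsilon T^2\ge W_0-\varepsilon T^2(L_a+2)\ge W_0-2\varepsilon T^2(L_a+1).
\]

To compute $\x$, add the running total of the rounded welfare to the state in~\eqref{eq:dp}. Give a terminal state the value $0$ if its total meets the constraint, and $-\infty$ otherwise. The running total is a multiple of $\varepsilon T$ in $[0,T]$, so it takes at most $1+1/\varepsilon$ values. The running time is therefore $O\bigl(T|A|(1+T/\varepsilon)(1+1/\varepsilon)\bigr)=O(T^2|A|/\varepsilon^2)$.
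\end{proof}

\end{document}
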